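\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\hV}{\widehat{\mathbf{V}}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\snorm}[1]{\|#1\|_{\mathcal{S}}}

\title{Canonical stabilizer structure of quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

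\begin{document}
\maketitle

\begin{abstract}
Arunachalam and Dutt showed that every $n$-qubit state is the sum of a structured part of stabilizer rank $\poly(1/\varepsilon)$ and a residual whose squared overlap with each stabilizer state is at most $\varepsilon$. Unlike a Fourier expansion, this decomposition depends on arbitrary choices, and it may destroy the symmetries of the state. We ask whether it can be made \emph{canonical}.

We first attach to every state a canonical chain of Pauli subgroups, its \emph{stabilizer flag}. The flag commutes with Clifford unitaries and tensor products, and it is stable under perturbations of the state, uniformly in $n$. It gives an entropic inverse theorem with a canonical witness.

Our main result is that every state has a canonical structured decomposition of stabilizer rank $(1/\varepsilon)^{O(\log\log 1/\varepsilon)}$. Its structured part has every Clifford symmetry of the state, exactly. Known results give $(1/\varepsilon)^{O(\log 1/\varepsilon)}$. When the symmetry group is given, we find a symmetric decomposition in time $\poly(n)\cdot(1/\varepsilon)^{O(\log\log 1/\varepsilon)}$.

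The proof also gives a theorem about linear groups. If a $2^{-r}$ fraction of a group moves a subspace by at most $r$ dimensions, then a subspace at distance $O(r)$ from it is preserved by a subgroup of index $r^{O(r)}$.
\end{abstract}

\part{Introduction}

\section{Introduction}

A function determines its large Fourier coefficients. In particular, if it is invariant under a group of affine maps, then so is the sum of its large Fourier terms. Quadratic Fourier analysis has no such expansion. There are far too many quadratic phases to form a basis, so short decompositions are assembled greedily~\cite{TW14}.

The same holds for the structured stabilizer decompositions of Arunachalam and Dutt~\cite{AD}, which can now be learned in polynomial time unconditionally~\cite{ADGG26}. Each term comes from a Pauli subgroup that acts as an approximate stabilizer group of the current residual. That subgroup depends on a random choice set, on a vertex for the Balog--Szemer\'edi--Gowers test, and on a choice of Freiman subgroup. It is therefore unclear how much of the output belongs to the state and how much to the run of the algorithm.

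Call a rule \emph{canonical} if it commutes with the Clifford group: applying a Clifford unitary $g$ to the input applies $g$ to the output. The output of such a rule inherits all Clifford symmetries of the input, including lattice translations, qubit permutations and transversal gates. We ask:
\begin{quote}\centering
\emph{Does a quantum state have a canonical approximate stabilizer group?\\
Does it have a canonical structured decomposition of small stabilizer rank?}
\end{quote}
The difficulty is to have exact symmetry and small rank together. Averaging a decomposition over a symmetry group $G$ multiplies the number of terms by $|G|$, which can be $2^{\Theta(n^2)}$. Sampling terms from the average~\cite{BBC19} restores the rank but breaks the symmetry again.

\subsection{Main results}

\textbf{\emph{1. The stabilizer flag.}} Let $W_x$, $x\in\FF_2^{2n}$, be the Weyl operators. For a subgroup $V\le\FF_2^{2n}$, not necessarily isotropic, define the twirl $\D_V(\rho)=\Exp_{x\in V}W_x\rho W_x$. We trade the entropy $S(\D_V(\rho))$ against the size of $V$.

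\begin{theorem}[Stabilizer flag]\label{thm:flag}
For every $n$-qubit state $\rho$ and $\lambda\in\mathbb R$, there is a smallest subgroup $V_\lambda(\rho)$ minimizing $S(\D_V(\rho))-\lambda\dim V$. These subgroups increase with $\lambda$ and satisfy the following.
\begin{enumerate}[(i)]
\item $V_\lambda(g\rho g^\dagger)=gV_\lambda(\rho)$ for every Clifford unitary $g$.
\item $V_\lambda(\rho_{AB})\subseteq V_\lambda(\rho_A)\oplus V_\lambda(\rho_B)$. The integral of the codimension over $\lambda\in[0,1]$ equals the mutual information $I(A:B)$. For product states the inclusion is an equality.
\item If $\frac12\|\rho-\sigma\|_1\le\varepsilon\le1$, then $V_\lambda(\rho)\subseteq V_{\lambda+\eta}(\sigma)$, where $\eta=2\varepsilon+(1+\varepsilon)h(\frac{\varepsilon}{1+\varepsilon})$ and $h$ is the binary entropy.
\item If $\rho$ is pure, then $V_{1/2}$ is isotropic, and $V_\lambda^\perp=V_{1-\lambda}$ for all but finitely many $\lambda$.
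\item If $\rho$ is pure and has weight at least $\frac12+\delta$ on a stabilizer code with group $U$, where $\delta>0$, then $U\cap V_{1/2}$ has codimension at most $1/\delta$ in $U$.
\end{enumerate}
\end{theorem}

For a stabilizer state, $V_\lambda$ is its stabilizer group for all $\lambda\in(0,1]$. For $\bigotimes_i(\cos\theta_i\ket0+\sin\theta_i\ket1)$ with $|\theta_i|\le\pi/8$, the operator $Z_i$ enters the flag at $\lambda_i=\min\{h(\sin^2\theta_i),\frac12\}$ and $X_i$ enters at $1-\lambda_i$.

The middle of the flag witnesses an inverse theorem for the Weyl distribution $q_\Psi$, which is the output distribution of Bell difference sampling.

\begin{theorem}[Canonical inverse theorem]\label{thm:inverse}
Let $\ket\psi$ satisfy $H(q_\Psi)=n+k$. Let $t=n-\dim V_{1/2}(\psi)$, and let $a$ be the entropy of the syndrome obtained by measuring $V_{1/2}(\psi)$ on $\ket\psi$. Then
\[ k/2\le t+2a\le 11k. \]
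Consequently, for every $\varepsilon\in(0,1)$ there is a canonical state of stabilizer rank at most $2^{11k/\varepsilon}$ whose fidelity with $\ket\psi$ is at least $1-\varepsilon$.
\end{theorem}

\textbf{\emph{2. Canonical decomposition.}} One subgroup cannot describe every state. The state proportional to $\ket{0^n}+\ket{+^n}$ has fidelity slightly above $\frac12$ with each summand, and it is fixed by the transversal Hadamard gate. So any canonical isotropic subgroup meets the two stabilizer groups in equal dimensions, which are at most $n/2$. Hence the threshold $\frac12$ in $(v)$ is optimal, and at smaller fidelities we need a canonical \emph{family} of subgroups.

Write $\snorm v=\max_s|\ip sv|$, where $s$ ranges over stabilizer states. For $\varepsilon\in(0,\frac14]$, write
\[ \Q(\varepsilon)=(1/\varepsilon)^{C\log\log(1/\varepsilon)}, \]
where $C$ is a universal constant that may change between statements.

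\begin{theorem}[Canonical decomposition]\label{thm:main}
Let $\varepsilon\in(0,\frac14]$. There is a canonical rule that assigns to every $n$-qubit state $\ket\psi$ a set of at most $\Q(\varepsilon)$ stabilizer codes, each with $O(\log 1/\varepsilon)$ logical qubits, such that the orthogonal projection $\ket\phi$ of $\ket\psi$ onto their span satisfies
\[ \snorm{\psi-\phi}^2\le\varepsilon. \]
In particular, $\ket\phi$ has stabilizer rank at most $\Q(\varepsilon)$, and $g\ket\psi=\omega\ket\psi$ implies $g\ket\phi=\omega\ket\phi$ for every Clifford unitary $g$.
\end{theorem}

The best earlier bound we know follows from Chen, Gong, Ye and Zhang~\cite[Corollary~6.5]{CGYZ}. Their result implies that a state of stabilizer fidelity $\tau$ has at most $(1/\tau)^{O(\log1/\tau)}$ closest stabilizer states, and taking all of them at each greedy step is canonical.

\begin{center}\small
\begin{tabular}{|l|c|c|}\hline
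Construction & Stabilizer rank & Keeps the symmetries\\ \hline
Iterated self-correction \cite{AD,ADGG26} & $\poly(1/\varepsilon)$ & no\\
Averaging over the symmetry group $G$ & $|G|\cdot\poly(1/\varepsilon)$ & yes\\
All closest stabilizer states, via \cite{CGYZ} & $(1/\varepsilon)^{O(\log1/\varepsilon)}$ & yes\\
This work & $(1/\varepsilon)^{O(\log\log1/\varepsilon)}$ & yes\\ \hline
\end{tabular}
\end{center}

\textbf{\emph{3. Learning symmetric decompositions.}} Let $G$ be a finite group of Clifford unitaries, with global phases allowed. Then $P_G=\Exp_{g\in G}g$ projects onto the $G$-invariant vectors. We can symmetrize any stabilizer decomposition by classical post-processing.

\begin{theorem}[Symmetrization]\label{thm:sym}
Suppose we are given $\poly(n)$ generators and a uniform sampler for $G$, a vector $v=\sum_{i=1}^m\beta_i\ket{s_i}$ with stabilizer states $s_i$, a bound $\xi\ge\max\{1,\sum_i|\beta_i|\}$, and $\delta\in(0,\frac14]$. A classical algorithm running in time $\poly(n,m)\,\Q(\delta/\xi)$ outputs an exactly $G$-invariant combination $v'$ of at most $m\,\Q(\delta/\xi)$ stabilizer states. With probability at least $0.9$, it satisfies $\|v'-P_Gv\|\le\delta$.
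\end{theorem}

\textbf{\emph{4. Further implications.}} For subspaces $U,V$, let $d(U,V)=\dim(U+V)-\dim(U\cap V)$.

\begin{corollary}\label{cor:group}
Let $G\le\mathrm{GL}_N(\FF_2)$, $L\le\FF_2^N$ and $r\ge2$. If $\Pr_{g\in G}[d(L,gL)\le r]\ge2^{-r}$, then there is a subspace $V$ with $d(V,L)\le64r$ whose stabilizer in $G$ has index at most $r^{O(r)}$.
\end{corollary}

When \emph{every} element of $G$ almost preserves $L$, a nearby invariant subspace exists by the linear form of Schlichting's theorem~\cite{Sch80,KP21}. The standard reduction from a dense subset to a subgroup, as in~\cite{Ebe15}, makes the distance exponential in $r$. For groups of maps $(x,y)\mapsto(x,y+Mx)$ with $L=\{y=0\}$, index $2^{O(r)}$ follows from the equivalence of analytic rank and slice rank~\cite{AKZ21,CM22}. Corollary~\ref{cor:group} covers all groups, at the cost of a logarithm in the exponent. Section~\ref{sec:apps} also treats translation-invariant states and quadratic Fourier analysis.

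\subsection{Proof sketch of the stabilizer flag}

Let $p_\Psi$ be the characteristic distribution of $\ket\psi$. The subgroup $V$ sought in~\cite{AD} must make both $\Exp_{x\in V}2^np_\Psi(x)$ and $\sum_{x\in V}p_\Psi(x)$ large. These two quantities are the purities of $\D_V(\psi)$ and $\D_{V^\perp}(\psi)$. If we replace purity by von Neumann entropy, the dependence on $V$ becomes submodular. Minimizers are then closed under intersection, so there is a smallest one. For pure states, passing to $V^\perp$ preserves the set of minimizers at $\lambda=\frac12$, which forces the smallest one to be isotropic.

The passage from a submodular function to a chain is the classical Harder--Narasimhan construction~\cite{HN75}, known in optimization as the principal partition~\cite{Fuj05}. Tarabunga et al.~\cite{TFH24} minimize the same entropy over Lagrangian subgroups to obtain a magic monotone. Lagrangian subgroups do not form a lattice, so that minimizer need not be unique. Tensor products of a related trade-off between the weight and the size of a code appear in~\cite{BBC19}, and entropic inverse theorems for states are studied in~\cite{BGJ24}.

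\subsection{Proof sketch of the canonical decomposition}

Let $\pi$ be the distribution of the stabilizer group of a random closest stabilizer state. If the fidelity is $\tau$, two samples from $\pi$ are within distance $r=O(\log1/\tau)$ with probability $2^{-O(r)}$. We want a few canonical cluster centers for $\pi$.

We take whole flags as candidate centers. Each flag defines a Gibbs reweighting of $\pi$, and we keep all flags with the largest partition function. From each we extract the subspace that occupies the longest interval of $\lambda$. This is canonical, and the work is to count the subspaces obtained.

We count them by a learning argument. A best flag is the flag of its own Gibbs distribution, and its longest member can be recovered exactly from $O(r^3)$ samples of that distribution. One new sample moves the empirical flag very little, so sample number $i$ carries only $O(r/i)$ bits of new information. All the samples together carry $O(r\log r)$ bits, which bounds the number of possible answers. The ideas borrowed here are leave-one-out stability~\cite{BE02}, the logarithmic regret of follow-the-leader~\cite{HAK07}, and the link between prediction and counting~\cite{YB99}. Canonical higher-order Fourier components have been studied by quite different methods in~\cite{Sze12,CGS25}.

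\subsection{Open questions}
\begin{enumerate}
\item \emph{Polynomial rank.} We could not remove the factor $\log\log1/\varepsilon$, and we know no example that requires it. Does Corollary~\ref{cor:group} hold with index $2^{O(r)}$?
\item \emph{Unknown symmetries.} Theorem~\ref{thm:sym} needs the group as input, and we do not claim that the rule of Theorem~\ref{thm:main} is efficient. Can one learn a decomposition that respects unknown symmetries in the same time?
\item \emph{Learning the flag.} Can the flag be learned, up to a small constant shift in $\lambda$, in time $\poly(n,2^k)$, with $k$ as in Theorem~\ref{thm:inverse}?
\end{enumerate}

\subsection{Organization of paper}
Section~\ref{sec:prelim} collects the results that we cite. Part~II constructs flags and proves Theorems~\ref{thm:flag} and~\ref{thm:inverse}. Part~III proves the remaining results, and uses only Section~\ref{sec:rank} from Part~II.

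\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$. We write $H$, $S$ and $D(\cdot\|\cdot)$ for Shannon entropy, von Neumann entropy and relative entropy. For a function $f$ on subspaces, including $f=\dim$, put
\[ f(V|U)=f(U+V)-f(U). \]
Thus $d(U,V)=\dim(U|V)+\dim(V|U)$, and $d$ is a metric. Running times count arithmetic operations, biased coin tosses and calls to samplers at unit cost.

\subsection{Stabilizer subgroups and codes}

Clifford unitaries act on the labels $\FF_2^{2n}$ by linear maps that preserve the symplectic form $[x,y]$. A subgroup $V$ is \emph{isotropic} if $V\subseteq V^\perp$ and \emph{Lagrangian} if $V=V^\perp$. The \emph{codes} of an isotropic $V$ are the joint eigenspaces of $\{W_x\}_{x\in V}$. Each has dimension $2^{n-\dim V}$ and an orthonormal basis of stabilizer states. The \emph{weight} of a vector on a code is the squared norm of its projection. As in~\cite{AD}, we set $p_\Psi(x)=2^{-n}|\langle\psi|W_x|\psi\rangle|^2$, and $q_\Psi$ is the law of the sum of two independent samples from $p_\Psi$. The next two facts are standard~\cite{FCY04,GMC14,BBC19}.

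\begin{fact}\label{fact:normal}
Every subgroup is Clifford equivalent to $\langle X_1,Z_1,\dots,X_b,Z_b,Z_{b+1},\dots,Z_{b+c}\rangle$ for some $b,c$.
\end{fact}

\begin{fact}\label{fact:stab}
Let $\ket s$ be a stabilizer state with Lagrangian $L$, and let $V$ be isotropic. Then $\ket s$ is spread with equal weights over exactly $2^{\dim(V|L)}$ codes of $V$, and its projections are multiples of stabilizer states. These projections, the action of Clifford unitaries, and inner products of stabilizer states can be computed in time $\poly(n)$, including phases.
\end{fact}

Taking $V=L'$ Lagrangian gives $|\ip s{s'}|\le2^{-d(L,L')/4}$. So if $s,s'$ are independent and identically distributed stabilizer states, with any choice of phases, Jensen's inequality gives
\begin{equation}\label{eq:energy}
\Exp 2^{-d(L,L')}\ge\big(\Exp|\ip s{s'}|\big)^4\ge\big\|\Exp\ket s\big\|^8.
\end{equation}

\subsection{Useful facts and subroutines}

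\begin{fact}[{\cite{Win16}}]\label{fact:afw}
If two states on $YQ$ have trace distance at most $\varepsilon\le 1$, their conditional entropies $S(Y|Q)$ differ by at most $2\varepsilon\log|Y|+(1+\varepsilon)h(\frac\varepsilon{1+\varepsilon})$, where $|Y|$ is the dimension of $Y$.
\end{fact}

\begin{theorem}[{Entropic PFR, \cite[Theorem~1.8]{GGMT25}}]\label{thm:pfr}
Let $x,x'$ be independent and identically distributed in $\FF_2^N$. There is a subspace $V$ with
\[ 2H(x\bmod V)+\dim V-H(x)\le11\,\big(H(x+x')-H(x)\big). \]
\end{theorem}
The left side is twice the entropic Ruzsa distance from $x$ to the uniform distribution on $V$.

\begin{theorem}[{Noncommutative rank, \cite{IQS18,HH21}}]\label{thm:ncrank}
Given a basis of a space $\mathcal B$ of linear maps over $\FF_2$, one can find in polynomial time a subspace $U$ maximizing $\dim U-\dim\mathcal B(U)$.
\end{theorem}

\part{The stabilizer flag}

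\section{Flags of rank functions}\label{sec:rank}

A \emph{rank function} is a real function $f$ on the subspaces of $\FF_2^N$ such that, for all $U,V$,
\[ f(0)=0,\qquad 0\le f(V|U)\le\dim(V|U),\qquad f(V|U)\le f(V|U\cap V). \]
The last condition is submodularity. When $N=2n$, we call $f$ \emph{self-dual} if $f(V^\perp)=f(V)+n-\dim V$ for all $V$. A subspace is \emph{$\lambda$-optimal} if it minimizes $f-\lambda\dim$. The following lemma is the Harder--Narasimhan construction in the form we need.

\begin{lemma}\label{lem:hn}
A rank function $f$ has a smallest $\lambda$-optimal subspace $V_\lambda(f)$, and the following hold.
\begin{enumerate}[(a)]
\item $V_\lambda(f)$ is nondecreasing and left-continuous in $\lambda$. Away from its jumps, it is the only $\lambda$-optimal subspace.
\item $\int_0^1\dim V_\lambda(f)\,d\lambda=N-f(\FF_2^N)$.
\item If $V$ is optimal at both $\lambda-\gamma$ and $\lambda+\gamma$, then every $U$ satisfies
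\[ f(U)-\lambda\dim U\ge f(V)-\lambda\dim V+\gamma\,d(U,V). \]
\item If $f'$ is a rank function with $f'(V|U)\le f(V|U)+\eta\dim(V|U)$ for all $U,V$, then $V_\lambda(f)\subseteq V_{\lambda+\eta}(f')$.
\item If $f$ is self-dual, then $V$ is $\lambda$-optimal exactly when $V^\perp$ is $(1-\lambda)$-optimal, and $V_\lambda(f)$ is isotropic for $\lambda\le\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f-\lambda\dim$ is submodular, so its minimizers are closed under sum and intersection. This gives $V_\lambda(f)$. Let $V$ be $\lambda$-optimal. Comparing $V$ with $U+V$ and with $U\cap V$ gives
\begin{equation}\label{eq:opt}
f(U|V)\ge\lambda\dim(U|V),\qquad f(V|U)\le f(V|U\cap V)\le\lambda\dim(V|U).
\end{equation}
The last inequality is strict if $V=V_\lambda(f)\not\subseteq U$.

$(a)$ If $U$ is $\mu$-optimal with $\mu>\lambda$, then \eqref{eq:opt} gives $\mu\dim(V|U)\le f(V|U)\le\lambda\dim(V|U)$, so $V\subseteq U$. This proves monotonicity and uniqueness away from jumps. Optimality is a closed condition on $\lambda$, so the left limit at $\lambda$ is $\lambda$-optimal, and hence equals $V_\lambda(f)$.

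$(b)$ The piecewise linear function $\min_V(f(V)-\lambda\dim V)$ has slope $-\dim V_\lambda(f)$. It equals $0$ at $\lambda=0$ and $f(\FF_2^N)-N$ at $\lambda=1$.

$(c)$ By \eqref{eq:opt},
\[ f(U)-f(V)=f(U|V)-f(V|U)\ge(\lambda+\gamma)\dim(U|V)-(\lambda-\gamma)\dim(V|U). \]
The right side equals $\lambda(\dim U-\dim V)+\gamma\,d(U,V)$.

$(d)$ Put $V=V_\lambda(f)$ and $U=V_{\lambda+\eta}(f')$. If $V\not\subseteq U$, then \eqref{eq:opt} gives the contradiction
\[ (\lambda+\eta)\dim(V|U)\le f'(V|U)\le f(V|U)+\eta\dim(V|U)<(\lambda+\eta)\dim(V|U). \]

$(e)$ We have $f(V^\perp)-(1-\lambda)\dim V^\perp=f(V)-\lambda\dim V+(2\lambda-1)n$, which proves the first claim. So $V_{1/2}^\perp$ is $\frac12$-optimal, and it therefore contains $V_{1/2}$. Now use $(a)$.
\end{proof}

\section{The flag of a quantum state}

Define $f_\rho(V)=S(\D_V(\rho))-S(\rho)$. This is the Holevo information of the uniform ensemble $\{W_x\rho W_x\}_{x\in V}$. If $\rho$ is pure and $V$ is isotropic, it is the Shannon entropy of the syndrome of $V$.

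\begin{lemma}\label{lem:state}
The function $f_\rho$ is a rank function. It is self-dual if $\rho$ is pure.
\end{lemma}

\begin{proof}
Since $\D_U\D_V=\D_{U+V}$, we have $f_\rho(V|U)=f_{\D_U(\rho)}(V)$. The state $\D_{U+V}(\rho)$ is an average of $2^{\dim(V|U)}$ conjugates of $\D_U(\rho)$, so $0\le f_\rho(V|U)\le\dim(V|U)$. Twirls commute with Pauli conjugations, and Holevo information cannot increase under a channel. Hence
\begin{equation}\label{eq:dp}
f_\rho(V|U')\le f_\rho(V|U)\qquad\text{whenever }U\subseteq U'.
\end{equation}
This includes submodularity.

Now let $\rho=\psi$ be pure. We may assume that $V$ has the form of Fact~\ref{fact:normal}. Then $V^\perp$ is generated by $Z$ on the middle $c$ qubits and by all Paulis on the last $b'=n-b-c$ qubits. Expand $\ket\psi=\sum_z\sqrt{p_z}\ket z\ket{\psi_z}$ in the basis of the middle qubits. Let $E_z$ be the entanglement entropy of $\ket{\psi_z}$ between the first $b$ and the last $b'$ qubits. Then
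\[ f_\psi(V)=b+H(p)+\sum_zp_zE_z,\qquad f_\psi(V^\perp)=b'+H(p)+\sum_zp_zE_z. \]
The difference is $b'-b=n-\dim V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flag}]
We have $V_\lambda(\rho)=V_\lambda(f_\rho)$. Existence, monotonicity and $(iv)$ follow from Lemmas~\ref{lem:hn} and~\ref{lem:state}. Item $(i)$ holds because $f_{g\rho g^\dagger}(gV)=f_\rho(V)$.

$(ii)$ Every flag is $0$ for $\lambda\le0$ and is the whole space for $\lambda>1$, so let $\lambda\in(0,1]$. Write $A$ also for the group of all Pauli labels on system $A$, and put $f'=f_{\D_A(\rho)}$. By \eqref{eq:dp}, $f'(V|U)=f_\rho(V|U+A)\le f_\rho(V|U)$. So $V_\lambda(\rho)\subseteq V_\lambda(f')$ by Lemma~\ref{lem:hn}$(d)$.

The state $\D_A(\rho)$ is the product of the maximally mixed state with $\rho_B$. Thus $f'(V)$ is the value of $f_{\rho_B}$ on the projection of $V$ to $B$, and $V_\lambda(f')=A\oplus V_\lambda(\rho_B)$. Exchanging the two systems and intersecting proves the inclusion.

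Since $f_\rho(\FF_2^{2n})=n-S(\rho)$, Lemma~\ref{lem:hn}$(b)$ gives $\int_0^1\dim V_\lambda(\rho)\,d\lambda=n+S(\rho)$. So the codimension integrates to $S(\rho_A)+S(\rho_B)-S(\rho_{AB})$. For a product state it vanishes almost everywhere, and hence everywhere by left-continuity.

$(iii)$ Let $j=\dim(V|U)\ge1$, and let $Y$ be a complement of $U$ in $U+V$. Then $f_\rho(V|U)=j-S(Y|Q)$ in the state $\Exp_{y\in Y}|y\rangle\langle y|\otimes W_y\D_U(\rho)W_y$. This state is the image of $\rho$ under a channel. Fact~\ref{fact:afw} therefore gives $|f_\rho(V|U)-f_\sigma(V|U)|\le\eta j$, and Lemma~\ref{lem:hn}$(d)$ applies.

$(v)$ Put $V=V_{1/2}$ and $j=\dim(U|V)$. By \eqref{eq:opt} and submodularity, $j/2\le f_\rho(U|V)\le f_\rho(U|U\cap V)$. The right side is the entropy of the syndrome of $U$ conditioned on the syndrome of $U\cap V$. The conditioning leaves $2^j$ possibilities, and one syndrome of $U$ has probability at least $\frac12+\delta$. Revealing whether that syndrome occurred bounds the entropy by $1+(\frac12-\delta)j$. Hence $j\le1/\delta$.
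\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Write $f=f_\psi$. By self-duality and the definition of $V_{1/2}$,
\[ t+2a=\min_V\big(2f(V)+n-\dim V\big)=\min_V\big(2f(V^\perp)+\dim V-n\big). \]
Measuring $\ket\psi\ket{\overline\psi}$ in the Bell basis gives $x\sim p_\Psi$. The Bell vector with label $x$ is an eigenvector of $W_y\otimes\overline{W_y}$ with eigenvalue $(-1)^{[x,y]}$. So the uniform ensemble $\{W_y\ket\psi\otimes\overline{W_y}\ket{\overline\psi}\}_{y\in V^\perp}$ has an average state of entropy $H(x\bmod V)$. Each marginal of that average has entropy $f(V^\perp)$. Monotonicity of Holevo information and subadditivity give
\begin{equation}\label{eq:bell}
f(V^\perp)\le H(x\bmod V)\le2f(V^\perp).
\end{equation}
Take $V$ from Theorem~\ref{thm:pfr}. Since $p_\Psi\le2^{-n}$, we have $H(x)\ge n$. Therefore
\[ t+2a\le2H(x\bmod V)+\dim V-n\le11\big(n+k-H(x)\big)+H(x)-n\le11k. \]
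For the other direction, take $V=V_{1/2}^\perp$ in \eqref{eq:bell}. Then $n+k\le\dim V+2H(x\bmod V)\le n+t+4a$.

Finally, project $\ket\psi$ onto the codes of $V_{1/2}$ on which it has weight at least $2^{-a/\varepsilon}$, and normalize. By Markov's inequality these codes carry weight at least $1-\varepsilon$. Their total dimension is at most $2^{t+a/\varepsilon}\le2^{11k/\varepsilon}$.
\end{proof}

\part{Canonical structured decompositions}

\section{Canonical centers for a random subspace}

The following theorem is the core of Part~III.

\begin{theorem}\label{thm:centers}
To every distribution $\pi$ on subspaces of $\FF_2^N$ one can assign a nonempty set $\calV(\pi)$ of subspaces, with $\calV(g\pi)=g\calV(\pi)$ for all $g\in\mathrm{GL}_N(\FF_2)$. If $\pi$ is supported on Lagrangians, the members of $\calV(\pi)$ are isotropic. If $r\ge2$ and $\Exp_{L,L'\sim\pi}2^{-d(L,L')}\ge2^{-r}$, then the following hold.
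\begin{enumerate}[(i)]
\item Every $V\in\calV(\pi)$ is within distance $32r$ of a subspace in the support of $\pi$.
\item $|\calV(\pi)|\le r^{O(r)}$.
\item Given $r$ and a sampler for $\pi$, an algorithm running in time $\poly(N)\,r^{O(r)}$ outputs a list of pairs $(V,L)$, where each $L$ is one of its samples. For every $V\in\calV(\pi)$, with probability at least $2/3$ the list contains a pair $(V,L)$ with $d(V,L)\le192r$.
\end{enumerate}
\end{theorem}

\subsection{Construction}

For a fixed $L$, the map $V\mapsto\dim(V|L)$ is a rank function. It is self-dual when $L$ is Lagrangian, since then $\dim(V^\perp+L)=2n-\dim(V\cap L)$. Averages preserve both properties. So each distribution $\mu$ on subspaces has a rank function $f_\mu(V)=\Exp_{L\sim\mu}\dim(V|L)$, and we write $V_\lambda(\mu)=V_\lambda(f_\mu)$. Define the loss
\[ \ell_\lambda(V,L)=(1-\lambda)\dim(V|L)+\lambda\dim(L|V)=\dim(V|L)-\lambda\dim V+\lambda\dim L. \]
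By the second expression, $V_\lambda(\mu)$ minimizes $\Exp_{L\sim\mu}\ell_\lambda(V,L)$. For $\lambda\in[0,1]$ the loss is $1$-Lipschitz in $V$ with respect to $d$.

Let $\operatorname{rad}(\mu)=\min_U\Exp_{L\sim\mu}d(U,L)$. For $\lambda\in[\frac18,\frac78]$ we have $d/8\le\ell_\lambda\le d$. For such $\lambda$, optimality and then the triangle inequality give
\begin{equation}\label{eq:rad}
\Exp_{L\sim\mu}d(V_\lambda(\mu),L)\le8\operatorname{rad}(\mu),\qquad
\dim V_{7/8}(\mu)-\dim V_{1/8}(\mu)\le16\operatorname{rad}(\mu).
\end{equation}

In this section, a \emph{flag} is a nondecreasing family $\bU=(U_\lambda)$ of subspaces indexed by $\lambda\in J=[\frac14,\frac12]$. The \emph{length} of a subspace in a flag is the length of the interval on which the flag equals it. With $\lambda$ uniform in $J$, define
\[ \ell(\bU,L)=\Exp_{\lambda\in J}\ell_\lambda(U_\lambda,L),\qquad Z(\bU)=\Exp_{L\sim\pi}2^{-\ell(\bU,L)},\qquad \pi_\bU(L)=\frac{\pi(L)\,2^{-\ell(\bU,L)}}{Z(\bU)}. \]
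There are finitely many chains of subspaces, and $Z$ is continuous in the breakpoints, so $Z$ attains a maximum $Z^*$. We define
\[ \calV(\pi)=\{V:\ V\text{ is a member of greatest length in some flag }\bV\text{ with }Z(\bV)=Z^*\}. \]
This set is nonempty, and its definition commutes with $\mathrm{GL}_N(\FF_2)$.

\subsection{Properties of a maximizer}

Fix $r\ge2$ as in the theorem (every large enough $r$ qualifies). The constant flag $L'$ has $Z\ge\Exp_{L\sim\pi}2^{-d(L',L)}$. Averaging over $L'\sim\pi$ gives $Z^*\ge2^{-r}$.

Fix a maximizer $\bV$ and a member $V$ of greatest length. Put $\nu=\pi_\bV$, and define the \emph{excess loss} of a flag $\bU$ by
\[ e(\bU)=\Exp_{L\sim\nu}\big[\ell(\bU,L)-\ell(\bV,L)\big]. \]
Expanding the definitions, and using Jensen's inequality in the last line, we get
\begin{align}
D(\nu\|\pi)+\Exp_{L\sim\nu}\ell(\bV,L)&=\log(1/Z^*)\le r,\label{eq:free}\\
D(\nu\|\pi_\bU)&=e(\bU)+\log\big(Z(\bU)/Z^*\big)\le e(\bU),\label{eq:kl}\\
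1\ge Z(\bU)/Z^*&=\Exp_{L\sim\nu}2^{\ell(\bV,L)-\ell(\bU,L)}\ge2^{-e(\bU)}.\label{eq:jensen}
\end{align}
By \eqref{eq:jensen}, $e(\bU)\ge0$ for every flag. The flag $(V_\lambda(\nu))_{\lambda\in J}$ minimizes the expected loss at each $\lambda$, and it does so uniquely for all but finitely many $\lambda$. Hence $\bV$ agrees with it almost everywhere. In particular, $V=V_\lambda(\nu)$ for some $\lambda\le\frac12$. The isotropy claim now follows from Lemma~\ref{lem:hn}$(e)$.

On $J$ we have $\ell_\lambda\ge d/4$, so \eqref{eq:free} gives $\operatorname{rad}(\nu)\le4r$. By \eqref{eq:rad},
\begin{equation}\label{eq:close}
\Exp_{L\sim\nu}d(V,L)\le32r,
\end{equation}
which proves item $(i)$.

Put $\gamma=1/(780r)$, and call a member of a flag \emph{long} if its length is at least $\gamma/2$. A flag has at most $390r$ long members.

\begin{claim}\label{claim:long}
If $e(\bU)<2\gamma^2$, then $V$ is a long member of $\bU$.
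\end{claim}

\begin{proof}
By \eqref{eq:rad}, the flag $(V_\lambda(\nu))_{\lambda\in J}$ has at most $64r+1\le65r$ members. So $V$ has length at least $1/(260r)=3\gamma$. Let $J_0$ be the middle third of its interval. By Lemma~\ref{lem:hn}$(c)$, at each $\lambda\in J_0$ with $U_\lambda\ne V$, the expected loss of $U_\lambda$ exceeds that of $V$ by at least $\gamma$. If $V$ is not long in $\bU$, this happens on a set of measure at least $\gamma/2$. The excess is nonnegative at almost every other $\lambda$, and $|J|=\frac14$. Thus $e(\bU)\ge2\gamma^2$.
\end{proof}

\subsection{Learning a maximizer from samples}

For subspaces $L_1,L_2,\dots$, let $\mu_i$ be the empirical distribution of the first $i$, and let $\hV_i=(V_\lambda(\mu_i))_{\lambda\in J}$.

\begin{lemma}\label{lem:fast}
If $L_1,L_2,\dots$ are independent samples from $\nu$, then $\Exp e(\hV_i)\le512r/(i+1)$ for all $i\ge7$.
\end{lemma}

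\begin{proof}
Put $\eta=1/(i+1)\le\frac18$. Since $\mu_{i+1}=(1-\eta)\mu_i+\eta\,\delta_{L_{i+1}}$, all subspaces $U,U'$ satisfy
\[ |f_{\mu_{i+1}}(U'|U)-f_{\mu_i}(U'|U)|\le\eta\dim(U'|U). \]
By Lemma~\ref{lem:hn}$(a,d)$, both $V_\lambda(\mu_i)$ and $V_\lambda(\mu_{i+1})$ lie between $V_{\lambda-\eta}(\mu_i)$ and $V_{\lambda+\eta}(\mu_i)$. Write $u(\lambda)=\dim V_\lambda(\mu_i)$. Using \eqref{eq:rad} in the last step,
\begin{align*}
\Exp_{\lambda\in J}d\big(V_\lambda(\mu_i),V_\lambda(\mu_{i+1})\big)
&\le4\int_J\big(u(\lambda+\eta)-u(\lambda-\eta)\big)\,d\lambda\\
&\le8\eta\,\big(u(\tfrac78)-u(\tfrac18)\big)\le128\eta\operatorname{rad}(\mu_i).
\end{align*}
An expected minimum is at most the minimum of the expectations, so $\Exp\operatorname{rad}(\mu_i)\le\operatorname{rad}(\nu)\le4r$. Since the loss is $1$-Lipschitz,
\[ \Exp\ell(\hV_i,L_{i+1})\le\Exp\ell(\hV_{i+1},L_{i+1})+512r\eta. \]
The flag $\hV_{i+1}$ is a symmetric function of the samples, and it minimizes their average loss. Hence
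\[ \Exp\ell(\hV_{i+1},L_{i+1})=\Exp\Exp_{L\sim\mu_{i+1}}\ell(\hV_{i+1},L)\le\Exp\Exp_{L\sim\mu_{i+1}}\ell(\bV,L)=\Exp_{L\sim\nu}\ell(\bV,L). \]
Combining the last two displays proves the lemma, because $L_{i+1}\sim\nu$ is independent of $\hV_i$.
\end{proof}

\subsection{Putting everything together}

Let $k=\lceil10^9r^3\rceil$. The following process depends on $\pi$ and $r$, but not on the maximizer $\bV$.

\begin{center}\fbox{\parbox{0.9\textwidth}{
\textsf{Follow-The-Flag}$(\pi,r)$
\begin{enumerate}
\item Draw $L_1,\dots,L_7$ independently from $\pi$.
\item For $i=7,\dots,k-1$, compute $\hV_i$ and draw $L_{i+1}$ from $\pi_{\hV_i}$.
\item Output $(U,L_1)$ for every long member $U$ of $\hV_k$.
\end{enumerate}}}\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:centers}]
Only $(ii)$ and $(iii)$ remain. Let $P$ be the law of $(L_1,\dots,L_k)$ in this process. By the chain rule, \eqref{eq:free}, \eqref{eq:kl} and Lemma~\ref{lem:fast},
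\[ D(\nu^{\otimes k}\|P)\le7r+\sum_{i=7}^{k-1}\Exp_{\nu^{\otimes i}}e(\hV_i)\le B:=7r+512r\ln k=O(r\log r). \]
Let $\mathcal E$ be the event that
\[ e(\hV_k)<2\gamma^2,\qquad\sum_{i=7}^{k-1}e(\hV_i)\le6B,\qquad d(V,L_1)\le192r. \]
Under $\nu^{\otimes k}$, each condition fails with probability at most $\frac16$ by Markov's inequality. The first uses $512r/(2\gamma^2k)<\frac16$, and the third uses \eqref{eq:close}. So $\nu^{\otimes k}(\mathcal E)\ge\frac12$. Data processing gives $B\ge\frac12\log(1/P(\mathcal E))-1$, that is,
\[ P(\mathcal E)\ge2^{-2B-2}. \]
On $\mathcal E$ the process outputs $V$, by Claim~\ref{claim:long}. This bound holds for every $V\in\calV(\pi)$, and the process never outputs more than $390r$ subspaces. Hence
\[ |\calV(\pi)|\le M(r):=390r\cdot2^{2B+2}=r^{O(r)}, \]
which is $(ii)$.

For $(iii)$ we implement the process. To sample from $\pi_{\hV_i}$, draw $L\sim\pi$ and accept it with probability $2^{-\ell(\hV_i,L)}$. Abort after $\lceil2^{r+6B}\ln(2k)\rceil$ rejections. Along a sequence in $\mathcal E$, \eqref{eq:jensen} gives $Z(\hV_i)\ge2^{-r-6B}$, so each step aborts with probability at most $1/(2k)$. The implemented process thus produces a sequence in $\mathcal E$ with probability at least $P(\mathcal E)/2$. We repeat it $O(2^{2B})$ times.

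It remains to compute $\hV_i$ in time $\poly(N,i)$. Its jumps occur at fractions with denominator at most $iN$. So it suffices to find the unique $\lambda$-optimal subspace at the mediant of each two consecutive such fractions. Write $i\lambda=p/q$, and let $\varphi_j:\FF_2^N\to\bigoplus_{l\le i}\FF_2^N/L_l$ be the quotient map into the $j$th summand. Let $\mathcal B$ be spanned by the maps $\varphi_j\otimes T$ with $T\in\FF_2^{q\times p}$.

For $U\le\FF_2^N\otimes\FF_2^p$, let $U_0$ be the smallest subspace with $U\subseteq U_0\otimes\FF_2^p$. Then $\mathcal B(U)=\bigoplus_j\varphi_j(U_0)\otimes\FF_2^q$, so
\[ \dim U-\dim\mathcal B(U)\le p\dim U_0-q\sum_j\dim(U_0|L_j)=-qi\,\big(f_{\mu_i}(U_0)-\lambda\dim U_0\big), \]
with equality when $U=U_0\otimes\FF_2^p$. Theorem~\ref{thm:ncrank} therefore finds $V_\lambda(\mu_i)$.
\end{proof}

\section{From centers to decompositions}

\subsection{Canonical self-correction and its iteration}

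\begin{lemma}\label{lem:step}
There is a canonical rule that assigns to each state $\ket\chi$ a nonempty set $\calK(\chi)$ of stabilizer codes, with the following property. If $\snorm\chi^2\ge\tau$ and $\tau\in(0,\frac14]$, then $|\calK(\chi)|\le\Q(\tau)$, each code has dimension at most $\tau^{-128}$, and $\ket\chi$ has weight at least $\tau^{129}$ on each code.
\end{lemma}

\begin{proof}
Choose $\ket s$ uniformly among the stabilizer states closest to $\ket\chi$, and let $\pi$ be the law of its Lagrangian. For each $V\in\calV(\pi)$, put into $\calK(\chi)$ all the codes of $V$ on which $\ket\chi$ has the largest weight. This rule is canonical.

Fix phases so that $\ip\chi s>0$. Then $\|\Exp\ket s\|\ge\sqrt\tau$. By \eqref{eq:energy}, Theorem~\ref{thm:centers} applies with $r=4\log(1/\tau)$. Each $V\in\calV(\pi)$ is within distance $32r$ of the Lagrangian of some closest state $\ket s$. So its codes have dimension at most $2^{32r}=\tau^{-128}$.

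By Fact~\ref{fact:stab}, $\ket s$ lies in the span of at most $\tau^{-128}$ of these codes, and $\ket\chi$ has weight at least $\tau$ on that span. Thus the largest weight is at least $\tau^{129}$, and at most $\tau^{-129}$ codes of $V$ attain it. In total, $|\calK(\chi)|\le\tau^{-129}M(r)\le\Q(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with $E_0=0$. Given $E_j$, let $v_j$ be the component of $\ket\psi$ orthogonal to $E_j$, and stop if $\snorm{v_j}^2\le\varepsilon$. Otherwise let $E_{j+1}$ be the span of $E_j$ and the codes in $\calK(v_j/\|v_j\|)$. Every step is canonical.

If we do not stop, then $\|v_j\|^2>\varepsilon$, and Lemma~\ref{lem:step} applies to $v_j/\|v_j\|$ with $\tau=\varepsilon$. The decrease $\|v_j\|^2-\|v_{j+1}\|^2$ is the squared norm of the projection of $v_j$ onto $E_{j+1}$, so it is at least $\varepsilon^{130}$. Hence there are at most $\varepsilon^{-130}$ steps. Output all the codes used. Their span has a spanning set of at most $\varepsilon^{-258}\Q(\varepsilon)$ stabilizer states, and the polynomial factor is absorbed into $\Q$.
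\end{proof}

\subsection{Symmetrizing a given decomposition}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Put $\theta=\delta/\xi$. It suffices to approximate $P_G\ket s$ to within $\theta$ for one stabilizer state $\ket s$, with failure probability at most $1/(10m)$.

Let $L$ be the Lagrangian of $\ket s$, let $\pi$ be the law of $gL$ for uniform $g\in G$, and put $r=8\log(1/\theta)$. Run the algorithm of Theorem~\ref{thm:centers}$(iii)$ $O(\log 2m)$ times. Search its output for a pair $(V,gL)$ such that $V$ is isotropic, $d(V,gL)\le192r$, and the $G$-orbit of $V$ has at most $M(r)$ elements. The orbit size is tested by breadth-first search with the generators.

Suppose $\|P_G\ket s\|\ge\theta$. Then $\pi$ satisfies the hypothesis of Theorem~\ref{thm:centers}, by \eqref{eq:energy}. The set $\calV(\pi)$ is $G$-invariant and has size at most $M(r)$, so the search succeeds with the required probability. If no pair is found, we therefore output $0$.

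Now suppose a pair is found. Replace $\ket s$ by $g\ket s$, which does not change $P_G\ket s$. Put $b=2^{192r}$. By Fact~\ref{fact:stab}, $\ket s=\sum_zv_z$ with at most $b$ terms, where $v_z$ lies in a code $K_z$ of $V$ and $\dim K_z\le b$. Call $z$ \emph{small} if the $G$-orbit of $K_z$ has at most $M(r)b^2/\theta^2$ elements. This is again tested by breadth-first search.

Let $G_V$ be the stabilizer of $V$ in $G$, which has index at most $M(r)$. If $z$ is not small, the $G_V$-orbit of $K_z$ consists of more than $b^2/\theta^2$ codes of $V$, and these are mutually orthogonal. The vector $P_{G_V}v_z$ is a uniform average of one vector of norm at most $1$ from each of them. Since $P_G=P_GP_{G_V}$,
\[ \|P_Gv_z\|\le\|P_{G_V}v_z\|\le\theta/b. \]
So the invariant vector $\sum_{z\text{ small}}P_Gv_z$ is within $\theta$ of $P_G\ket s$. We output this vector.

To compute it, let $E_z$ be the span of the orbit of $K_z$, for small $z$. This is a $G$-invariant space with an explicit spanning set of at most $M(r)b^3/\theta^2$ stabilizer states. The vector $P_Gv_z$ is the orthogonal projection of $v_z$ onto the subspace of $E_z$ fixed by all generators. It is found by linear algebra, using the inner products from Fact~\ref{fact:stab}. The output has at most $M(r)b^4/\theta^2\le\Q(\theta)$ terms, and the time is $\poly(n)\,\Q(\theta)\log 2m$.
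\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Learning and self-correcting symmetric states}

\begin{corollary}
Let $G$ be given as in Theorem~\ref{thm:sym}, and let $\ket\psi$ be an unknown $G$-invariant state. Given a preparation unitary for $\ket\psi$ and its controlled version, one can find in time $\poly(n)\,\Q(\varepsilon)$, with probability at least $2/3$, a $G$-invariant vector $v'$ of stabilizer rank at most $\Q(\varepsilon)$ with $\snorm{\psi-v'}^2\le\varepsilon$.
\end{corollary}

\begin{proof}
The iterative algorithm of~\cite{AD} is unconditional by~\cite[Corollary~8.6]{ADGG26}. In time $\poly(n,1/\varepsilon)$, it returns a combination $v$ of $\poly(1/\varepsilon)$ stabilizer states, with coefficients of modulus at most $1$, such that $\snorm{\psi-v}\le\sqrt\varepsilon/2$ with probability at least $0.9$. The norm $\snorm\cdot$ is Clifford invariant, so
\[ \snorm{\psi-P_Gv}=\snorm{P_G(\psi-v)}\le\sqrt\varepsilon/2. \]
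Apply Theorem~\ref{thm:sym} with $\delta=\sqrt\varepsilon/2$, and use $\snorm\cdot\le\|\cdot\|$.
\end{proof}

For many groups, a single stabilizer state can be made symmetric.

\begin{corollary}
Let $\ket\psi$ have stabilizer fidelity at least $\tau\in(0,\frac14]$. Suppose it is a common eigenvector of a group $G$ of Clifford unitaries that has no proper subgroup of index at most $\Q(\tau)$. Then some stabilizer state is a common eigenvector of $G$ and has fidelity at least $\tau^{257}$ with $\ket\psi$.
\end{corollary}

\begin{proof}
The group $G$ permutes $\calK(\psi)$, so it fixes each code $K\in\calK(\psi)$. It then permutes the at most $2\tau^{-256}$ signed logical Pauli operators of $K$, so it fixes them too. Hence it acts on $K$ by scalars. Some member of a stabilizer basis of $K$ has fidelity at least $\tau^{129}\tau^{128}$ with $\ket\psi$.
\end{proof}

This applies to the translations of a ring of prime length $n$, and to the even permutations of $n$ qubits, whenever $\tau\ge n^{-c/\log\log n}$ for a small constant $c>0$.

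\subsection{Additive combinatorics}

\begin{proof}[Proof of Corollary~\ref{cor:group}]
Let $\pi$ be the law of $gL$ for uniform $g\in G$. Then $\Exp_{L_1,L_2\sim\pi}2^{-d(L_1,L_2)}\ge2^{-2r}$. By Theorem~\ref{thm:centers}, $\calV(\pi)$ is a $G$-invariant set of size $r^{O(r)}$. It contains a subspace within distance $64r$ of some $gL$. Applying $g^{-1}$ gives the required $V$.
\end{proof}

\begin{corollary}
Let $F:\FF_2^n\to\mathbb C$ satisfy $\Exp|F|^2\le1$, and let $\varepsilon\in(0,\frac14]$. There is a linear combination $F_0$ of at most $\Q(\varepsilon)$ (possibly nonclassical) quadratic phases on affine subspaces, such that $\|F-F_0\|_{U^3}\le\varepsilon$ and every affine symmetry of $F$ is a symmetry of $F_0$.
\end{corollary}

\begin{proof}
Identify $F$ with the vector $2^{-n/2}\sum_xF(x)\ket x$. Invertible affine maps then act as Clifford unitaries, and stabilizer states are multiples of the stated phases. The inverse theorem of~\cite{AD24} gives $\snorm v^2\ge c\|v\|_{U^3}^{C}$ for unit vectors $v$, with universal constants $c\in(0,1]$ and $C\ge2$. By homogeneity, it holds whenever $\|v\|\le1$. Apply Theorem~\ref{thm:main} to the normalization of $F$ with error $c\varepsilon^C$, and rescale. The residual is an orthogonal projection of $F$, so it has norm at most $1$, and the inverse theorem bounds its $U^3$ norm by $\varepsilon$.
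\end{proof}

\end{document}
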